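\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=black]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{Parameter estimation of integrated fractional Brownian motion:\\ a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrogiovanni, Mishura, Ottaviano, Ralchenko and Vargiolu constructed estimators of the Hurst indices and coefficients of one or two independent fractional Brownian motions observed through time averages. Their main result states that these estimators are strongly consistent, and jointly asymptotically normal when the Hurst indices are below $3/4$.

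We give a short, self-contained proof for the same estimators under the same assumptions. It rests on one covariance formula and one determinant identity. It needs no ergodic theorem, no Breuer--Major theorem and no computation of a Jacobian. The argument is the same for any number of components. It also gives the asymptotic covariance matrix explicitly and corrects a constant in the one-component case.
\\[11pt]
\textbf{2020 Mathematics Subject Classification.}
Primary 60G22; secondary 60F05, 62F12.
\\[8pt]
\textbf{Key words and phrases.}
Integrated fractional Brownian motion, mixed models, quadratic variations, Prony's method, strong consistency, asymptotic normality.
\end{abstract}

\section{Introduction}

Signals with memory are commonly modeled by a fractional Brownian motion (fBm) $W^H$, or by a sum of several independent ones. Many such signals are recorded only as averages over consecutive time windows. The observed object is then
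\[
X_t^{h,H}=\frac1h\int_t^{t+h}W_u^H\,du ,
\]
which is called the normalized integrated fractional Brownian motion (nifBm) in \cite{MMORV}.

In \cite{MMORV}, the parameters of a nifBm, and of a linear combination of two independent nifBms, are estimated from mean squared increments at dyadic scales. The model with two non-averaged fBms had been treated in \cite{RY}. The main result of \cite{MMORV} has two parts: the estimators are strongly consistent (Theorems 5.3 and 5.8 there), and they are asymptotically normal if the Hurst indices are below $3/4$ (Theorems 6.1, 6.3 and 6.4). Consistency is derived from explicit double integrals, a fourth-order Taylor expansion, the ergodic theorem for Gaussian sequences, and elimination in a system of four nonlinear equations. Normality is derived from the multivariate Breuer--Major theorem \cite{Arcones} and an explicit Jacobian determinant. For two components, its proof and the limiting covariance matrix are omitted because of their length.

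Our aim is to prove both parts in full by a simpler route, which has three steps.
\begin{enumerate}
\item Every covariance between distant increments, at equal or different scales, is a multiple of an average of the second derivative of the variance function. Its decay can be read off at once.
\item This decay bounds the row sums of the covariance matrix. That single bound yields both the law of large numbers and the central limit theorem.
\item One determinant identity solves the moment equations. It shows that the solution is smooth, so the chain rule makes the Jacobian invertible.
\end{enumerate}
Apart from calculus, linear algebra and basic measure theory, we use only L\'evy's continuity theorem and the delta method. No result of \cite{MMORV}, or of the works discussed next, is assumed.

The individual devices are classical, and our contribution is to reduce the theorem to them. The increments of a nifBm are, up to normalization, Haar wavelet coefficients of fBm, whose covariances were studied in \cite{Flandrin}. Differencing the variance function and bounding the eigenvalues of a Gaussian quadratic form by row sums are standard in the theory of quadratic variations; see \cite{IL,Begyn} and the general treatment in \cite{Viitasaari}. The closest argument is the two-scale limit theorem in \cite[Theorem 3]{Begyn}. There the cross-covariance is expanded into six sums, and only nonnegative linear combinations are diagonalized, which requires an additional Laplace transform argument. We treat all scales and signs together and obtain every limiting covariance from one count of lags. For almost sure convergence, \cite{Begyn,Viitasaari} use exponential inequalities. Here second moments suffice, thanks to the subsequence argument for nonnegative summands, as in \cite{Etemadi}. Finally, the determinant identity is Prony's method \cite{Prony} in matrix pencil form \cite{HS}. In \cite[Proposition 5.5]{Cai}, Prony's method is applied to the exact moments of a mixed fBm at geometrically spaced scales.

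Section~\ref{sec:cov} contains the covariance formula, the row-sum bound and the law of large numbers. Section~\ref{sec:cons} defines the estimators and proves their strong consistency (Theorem~\ref{thm:cons}). Section~\ref{sec:norm} proves asymptotic normality (Theorems~\ref{thm:clt} and~\ref{thm:norm}). Two elementary Gaussian identities are verified in Appendix~\ref{app}.

\section{Linear combinations of nifBms and their increments}\label{sec:cov}

\subsection{Model and notation}

Fix $h>0$ and an integer $m\ge1$; the models of \cite{MMORV} correspond to $m=1$ and $m=2$. Let $W^{H_1},\dots,W^{H_m}$ be independent standard fBms with continuous paths, where
\[
1>H_1>\dots>H_m>0,
\]
and let $a_1,\dots,a_m$ be nonzero real numbers. The unknown parameter
$\theta=(H_1,\dots,H_m,a_1^2,\dots,a_m^2)$
thus ranges over an open set $\Theta\subset\bR^{2m}$. Taking $h$ as the unit of time, put $B_t=\sum_{\nu=1}^m a_\nu W^{H_\nu}_{ht}$. This is a centered Gaussian process with
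\begin{equation}\label{covB}
\bE[B_sB_t]=\tfrac12\bigl(v(s)+v(t)-v(s-t)\bigr),
\qquad v(x)=\sum_{\nu=1}^m a_\nu^2\,|hx|^{2H_\nu}.
\end{equation}

We work with the scales $j\in J=\{1,2,4,\dots,2^{2m-1}\}$. The observations at scale $j$ are
\[
\widetilde X_k^{jh}=\sum_{\nu=1}^m a_\nu X^{jh,H_\nu}_{kjh}=\frac1j\int_{kj}^{(k+1)j}B_t\,dt,\qquad k\ge0.
\]
Each of them is the mean of $j$ consecutive observations at scale $1$. Their increments and the statistics of \cite{MMORV} are
\[
Z_k^j=\widetilde X_k^{jh}-\widetilde X_{k-1}^{jh},\quad k\ge1,
\qquad
\xi_N^j=\frac1N\sum_{k=1}^N\bigl(Z_k^j\bigr)^2 .
\]
The letter $C$ denotes constants that depend only on $\theta$, $h$ and $m$.

\subsection{Incremental covariances}

Consider the centered difference and averaging operators
\[
\delta_j\varphi(x)=\varphi\bigl(x+\tfrac j2\bigr)-\varphi\bigl(x-\tfrac j2\bigr),
\qquad
A_j\varphi(x)=\frac1j\int_{-j/2}^{j/2}\varphi(x+y)\,dy .
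\]
They commute with one another, and
\begin{equation}\label{ftc}
\delta_j\varphi(x)=jA_j\varphi'(x)
\end{equation}
whenever $\varphi$ is continuously differentiable on $[x-\frac j2,x+\frac j2]$. In this notation, $Z_k^j=(\delta_jA_jB)(kj)$. We also need the function
\[
V(x)=\sum_{\nu=1}^m\frac{a_\nu^2h^{2H_\nu}|x|^{2H_\nu+2}}{(2H_\nu+1)(2H_\nu+2)},
\]
which belongs to $C^2(\bR)$ and satisfies $V''=v$.

\begin{lemma}\label{lem:cov}
For all $i,j\in J$ and $k,l\ge1$ we have $\bE[Z_k^iZ_l^j]=r_{ij}(ki-lj)$, where
\begin{equation}\label{r}
r_{ij}=\frac12\,\delta_i\delta_jA_iA_jv=\frac1{2ij}\,\delta_i^2\delta_j^2V .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, the covariance is obtained from \eqref{covB} by applying $\delta_iA_i$ in $s$ and $\delta_jA_j$ in $t$, at $s=ki$, $t=lj$. The differences annihilate $v(s)$ and $v(t)$. Applied in $t$, the operator $\delta_jA_j$ turns $-v(s-t)$ into $(\delta_jA_jv)(s-t)$. This gives the first expression. The second follows because $\delta_i\delta_jV=ijA_iA_jv$ by \eqref{ftc}.
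\end{proof}

In particular, $\eta_j:=\bE\xi^j_N=r_{jj}(0)=j^{-2}\bigl(V(2j)-4V(j)\bigr)$, that is,
\begin{equation}\label{eta}
\eta_j=\sum_{\nu=1}^m a_\nu^2\,c(H_\nu)\,j^{2H_\nu},
\qquad
c(H)=\frac{2h^{2H}(4^H-1)}{(2H+1)(H+1)}>0 .
\end{equation}
We write $f(\theta)=(\eta_j)_{j\in J}$. The map $f\colon\Theta\to\bR^{2m}$ is smooth.

\subsection{Decay of the covariance}

Put $\alpha=\min\{2-2H_1,\frac23\}$. Then $0<\alpha<1$, and $\alpha>\frac12$ exactly when $H_1<\frac34$.

\begin{lemma}\label{lem:decay}
For all $i,j\in J$, $x\in\bR$ and $k,N\ge1$,
\begin{equation}\label{rows}
|r_{ij}(x)|\le C(1+|x|)^{-\alpha},
\qquad
\sum_{l=1}^N|r_{ij}(ki-lj)|\le CN^{1-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Since $r_{ij}$ is continuous, it suffices to prove the first bound for $|x|\ge2(i+j)$. On the interval $[x-i-j,x+i+j]$ we then have $|y|\ge|x|/2\ge1$, so $v$ is smooth there and $|v''(y)|\le C|x|^{-\alpha}$. By \eqref{ftc},
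\[
r_{ij}(x)=\frac{ij}2\,A_i^2A_j^2v''(x),
\]
and $A_i^2A_j^2v''(x)$ is a weighted average of $v''$ over that interval. This proves the first bound. The $N$ lags $ki-lj$ are distinct integers, so the sum in \eqref{rows} is at most $2C\sum_{n=1}^Nn^{-\alpha}$, which gives the second.
\end{proof}

\subsection{Law of large numbers for the squared increments}

\begin{lemma}\label{lem:lln}
For every $\theta\in\Theta$ and $j\in J$, $\xi_N^j\to\eta_j$ a.s.\ as $N\to\infty$.
\end{lemma}

\begin{proof}
Since $r_{jj}$ is bounded, \eqref{squares} and \eqref{rows} give
\[
\Var\xi_N^j=\frac2{N^2}\sum_{k,l=1}^Nr_{jj}(kj-lj)^2\le CN^{-\alpha}.
\]
Take an integer $p>1/\alpha$. Then $\bE\sum_{n\ge1}(\xi^j_{n^p}-\eta_j)^2<\infty$, so $\xi^j_{n^p}\to\eta_j$ a.s. As $N\xi^j_N$ is nondecreasing in $N$, for $n^p\le N\le(n+1)^p$ we have
\[
\Bigl(\frac n{n+1}\Bigr)^p\xi^j_{n^p}\le\xi_N^j\le\Bigl(\frac{n+1}n\Bigr)^p\xi^j_{(n+1)^p},
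\]
and both bounds tend to $\eta_j$ a.s.
\end{proof}

\section{Construction of strongly consistent estimators}\label{sec:cons}

The estimators are obtained by inverting $f$. To a vector $u=(u_j)_{j\in J}\in\bR^{2m}$ we attach the polynomial
\[
P_u(t)=\det\bigl(t\,u_{2^{k+l}}-u_{2^{k+l+1}}\bigr)_{k,l=0}^{m-1}.
\]
Let $U$ be the set of those $u$ for which the coefficient of $t^m$ is positive and $P_u$ has $m$ distinct roots $x_1>\dots>x_m$ in $(1,4)$. For $u\in U$, let $w_1,\dots,w_m$ be the unique solution of the Vandermonde system
\begin{equation}\label{weights}
\sum_{\nu=1}^mw_\nu x_\nu^k=u_{2^k},\qquad k=0,\dots,m-1,
\end{equation}
and define
\[
q(u)=\Bigl(\log_4x_1,\dots,\log_4x_m,\ \frac{w_1}{c(\log_4x_1)},\dots,\frac{w_m}{c(\log_4x_m)}\Bigr).
\]
Outside $U$, let $q$ be defined in any Borel measurable way. Finally, fix positive integers $\kappa_j$, which specify the sample size at each scale, and set
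\begin{equation}\label{estimator}
\bar\xi_N=\bigl(\xi^j_{\kappa_jN}\bigr)_{j\in J},
\qquad
\widehat\theta_N=q(\bar\xi_N).
\end{equation}

\begin{remark}
The estimators of \cite{MMORV} are special cases of \eqref{estimator}. For $m=1$ we get $x_1=u_2/u_1$ and $w_1=u_1$, as in Theorem 5.8 there. For $m=2$,
\begin{gather*}
P_u(t)=(u_1u_4-u_2^2)\,t^2-(u_1u_8-u_2u_4)\,t+(u_2u_8-u_4^2),\\
w_1=\frac{u_2-x_2u_1}{x_1-x_2},\qquad w_2=\frac{u_2-x_1u_1}{x_2-x_1}.
\end{gather*}
At $u=\bar\xi_N\in U$, the quadratic formula shows that $x_1,x_2$ are the quantities $x_N,y_N$ of Theorem 5.3 there, and $q(u)$ is the estimator of that theorem. The truncated logarithms and square roots used in \cite{MMORV} amount to one choice of $q$ outside $U$. The sample sizes used there are $\kappa_j=1$ for consistency and $\kappa_j=2^{2m-1}/j$ for asymptotic normality.
\end{remark}

\begin{lemma}\label{lem:inv}
The set $U$ is open and $q$ is smooth on $U$. For every $\theta\in\Theta$ we have $f(\theta)\in U$ and $q(f(\theta))=\theta$.
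\end{lemma}

\begin{proof}
By the implicit function theorem, simple real roots persist under small changes of the coefficients and depend smoothly on them. Together with Cramer's rule for \eqref{weights}, this gives the first assertion.

Now let $u=f(\theta)$, and put $x_\nu=4^{H_\nu}$ and $w_\nu=a_\nu^2c(H_\nu)>0$. Formula \eqref{eta} says that $u_{2^k}=\sum_\nu w_\nu x_\nu^k$ for $0\le k\le2m-1$. Hence
\[
t\,u_{2^{k+l}}-u_{2^{k+l+1}}=\sum_{\nu=1}^m x_\nu^k\,w_\nu(t-x_\nu)\,x_\nu^l .
\]
The matrix defining $P_u$ is therefore $M\diag\bigl(w_\nu(t-x_\nu)\bigr)M^\top$, where $M=(x_\nu^k)_{k,\nu}$ is an invertible Vandermonde matrix. Thus
\[
P_u(t)=(\det M)^2\prod_{\nu=1}^mw_\nu(t-x_\nu).
\]
So $u\in U$, the roots of $P_u$ are the $x_\nu$, and the $w_\nu$ solve \eqref{weights}. This means that $q(u)=\theta$.
\end{proof}

\begin{theorem}\label{thm:cons}
Let $1>H_1>\dots>H_m>0$ and $a_1,\dots,a_m\ne0$. Then $\widehat\theta_N\to\theta$ a.s.\ as $N\to\infty$.
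\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lln}, $\bar\xi_N\to f(\theta)$ a.s. By Lemma~\ref{lem:inv}, $q$ is continuous at $f(\theta)$ and takes the value $\theta$ there.
\end{proof}

\begin{remark}
The extension to a drift in \cite[Remarks 5.2 and 5.9]{MMORV} carries over. Suppose that we observe $\mu G_k^{jh}+\widetilde X_k^{jh}$, where $G$ is known and $\sum_{k=1}^N(G_k^{jh}-G^{jh}_{k-1})^2=O(N)$. Subtract $\widetilde\mu_NG_k^{jh}$, where $\widetilde\mu_N$ is any strongly consistent estimator of $\mu$. By the triangle inequality, the square root of each resulting statistic differs from that of $\xi^j_{\kappa_jN}$ by $O(|\widetilde\mu_N-\mu|)$. Hence Theorem~\ref{thm:cons} remains true.
\end{remark}

\section{Asymptotic normality}\label{sec:norm}

\subsection{Asymptotic normality of the statistics}

\begin{theorem}\label{thm:clt}
Let $\theta\in\Theta$ and $H_1<\frac34$. Then
$\sqrt N\bigl(\bar\xi_N-f(\theta)\bigr)\xrightarrow{d}\mathcal N(0,\widetilde\Sigma)$ as $N\to\infty$, where
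\begin{equation}\label{Sigma}
\widetilde\Sigma_{ij}=\widetilde\Sigma_{ji}=\frac{2i}{\max\{i\kappa_i,\,j\kappa_j\}}\sum_{n\in\bZ}r_{ij}(ni)^2,
\qquad i,j\in J,\quad i\le j .
\end{equation}
\end{theorem}

\begin{proof}
Here $\alpha>\frac12$, so the series in \eqref{Sigma} converge by \eqref{rows}.

\emph{Step 1: Limit of the covariances.}
Let $i\le j$. Then $i$ divides $j$, so every lag $ki-lj$ equals $ni$ for some $n\in\bZ$. By \eqref{squares} and Lemma~\ref{lem:cov},
\[
N\cov\bigl(\xi^i_{\kappa_iN},\xi^j_{\kappa_jN}\bigr)
=\frac2{\kappa_i\kappa_j}\sum_{n\in\bZ}\frac{b_N(n)}N\,r_{ij}(ni)^2,
\]
where $b_N(n)$ is the number of integers $l$ with $1\le l\le\kappa_jN$ and $1\le n+lj/i\le\kappa_iN$. The ratio $b_N(n)/N$ is at most $\kappa_j$, and it tends to $\min\{\kappa_j,\,i\kappa_i/j\}$ for each fixed $n$. By dominated convergence, the displayed expression tends to $\widetilde\Sigma_{ij}$.

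\emph{Step 2: Limit of the characteristic functions.}
Fix $\tau=(\tau_j)_{j\in J}\in\bR^{2m}$. Collect all the variables $Z_k^j$ with $j\in J$ and $1\le k\le\kappa_jN$ in one centered Gaussian vector $Z$, and let $\Gamma$ be its (possibly singular) covariance matrix. Then
\[
S_N:=\sqrt N\,\tau^\top\bigl(\bar\xi_N-f(\theta)\bigr)=Z^\top DZ-\bE[Z^\top DZ],
\]
where $D$ is diagonal with entries $\tau_j/(\kappa_j\sqrt N)$. The vector $Z$ has the law of $\Gamma^{1/2}g$, where $g$ is a standard Gaussian vector. Diagonalizing the symmetric matrix $\Gamma^{1/2}D\Gamma^{1/2}$, with eigenvalues $\lambda_k$, we obtain
\[
S_N\stackrel d=\sum_k\lambda_k(g_k^2-1),
\qquad
2\sum_k\lambda_k^2=\Var S_N\to\tau^\top\widetilde\Sigma\tau ,
\]
where the limit comes from Step 1.

The $\lambda_k$ are also the eigenvalues of $D\Gamma$, so their moduli do not exceed the largest absolute row sum of $D\Gamma$. By \eqref{rows},
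\[
\max_k|\lambda_k|=O\bigl(N^{-1/2}N^{1-\alpha}\bigr)\to0 .
\]
In particular, $\sum_k|\lambda_k|^3\le\max_k|\lambda_k|\sum_k\lambda_k^2\to0$. Now \eqref{cf} and the independence of the $g_k$ give
\[
\bE e^{\mathrm iS_N}=\exp\Bigl(-\sum_k\lambda_k^2+O\Bigl(\sum_k|\lambda_k|^3\Bigr)\Bigr)
\to\exp\bigl(-\tfrac12\tau^\top\widetilde\Sigma\tau\bigr).
\]
Since $\tau$ is arbitrary, L\'evy's continuity theorem yields the claim.
\end{proof}

\begin{remark}
To compare with \cite[Theorem 6.1]{MMORV}, take $m=1$, $H_1=H$, $a_1=a$, $\kappa_1=2$ and $\kappa_2=1$. In the notation used there, $r_{11}(n)=a^2h^{2H}\gamma(H,n)$. Formula \eqref{r} gives
\[
r_{22}(2n)=4^Hr_{11}(n),\qquad r_{12}(n)=\tfrac12\bigl(r_{11}(n-1)+2r_{11}(n)+r_{11}(n+1)\bigr).
\]
With $T_d=a^4h^{4H}\sum_{n\in\bZ}\gamma(H,n)\gamma(H,n+d)$, formula \eqref{Sigma} becomes
\[
\widetilde\Sigma_{11}=T_0,\qquad
\widetilde\Sigma_{22}=2^{4H+1}T_0,\qquad
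\widetilde\Sigma_{12}=\tfrac12(3T_0+4T_1+T_2).
\]
The entries printed in \cite{MMORV} agree with these for $a=1$, except that the factor $\frac12$ in $\widetilde\Sigma_{12}$ is missing. This factor is necessary. For $H=\frac12$ and $a=h=1$, the only nonzero values of $\gamma$ are $\frac23$ at $n=0$ and $\frac16$ at $n=\pm1$. Then $\widetilde\Sigma_{11}=\frac12$, $\widetilde\Sigma_{22}=4$ and $\widetilde\Sigma_{12}=\frac{29}{24}$, whereas the value $\frac{29}{12}$ would make the determinant negative.
\end{remark}

\subsection{Asymptotic normality of the estimators}

\begin{theorem}\label{thm:norm}
Let $\frac34>H_1>\dots>H_m>0$ and $a_1,\dots,a_m\ne0$. Then the Jacobian matrix $f'(\theta)$ is invertible and, as $N\to\infty$,
\[
\sqrt N\bigl(\widehat\theta_N-\theta\bigr)\xrightarrow{d}\mathcal N(0,\Sigma_0),
\qquad
\Sigma_0=f'(\theta)^{-1}\,\widetilde\Sigma\,\bigl(f'(\theta)^{-1}\bigr)^\top,
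\]
with $f$ given by \eqref{eta} and $\widetilde\Sigma$ by \eqref{Sigma}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, $q$ is smooth near $f(\theta)$ and $q\circ f$ is the identity on the open set $\Theta$. The chain rule gives $q'(f(\theta))f'(\theta)=I$. Both matrices are square, so $q'(f(\theta))=f'(\theta)^{-1}$. Consequently,
\[
\widehat\theta_N-\theta=f'(\theta)^{-1}\bigl(\bar\xi_N-f(\theta)\bigr)+o\bigl(|\bar\xi_N-f(\theta)|\bigr)\quad\text{a.s.}
\]
Multiply by $\sqrt N$. By Theorem~\ref{thm:clt}, the first term converges in law to $\mathcal N(0,\Sigma_0)$ and the second tends to zero in probability.
\end{proof}

\appendix
\section{Two identities for Gaussian variables}\label{app}

\subsubsection*{Covariance of squares}
For a centered Gaussian pair $(\zeta_1,\zeta_2)$, the following special case of Isserlis' formula holds:
\begin{equation}\label{squares}
\cov(\zeta_1^2,\zeta_2^2)=2\bigl(\bE[\zeta_1\zeta_2]\bigr)^2 .
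\end{equation}
Indeed, write $\zeta_2=\beta\zeta_1+\zeta$, where $\zeta$ is centered and independent of $\zeta_1$. The left-hand side equals $\beta^2\Var(\zeta_1^2)=2(\beta\,\bE\zeta_1^2)^2$, which is the right-hand side.

\subsubsection*{Characteristic function of a centered square}
If $g$ is standard normal, then $\bE e^{\mathrm i\lambda g^2}=(1-2\mathrm i\lambda)^{-1/2}$ for real $\lambda$. Since $-\frac12\log(1-2\mathrm i\lambda)=\mathrm i\lambda-\lambda^2+O(|\lambda|^3)$, we have
\begin{equation}\label{cf}
\bE e^{\mathrm i\lambda(g^2-1)}=\exp\bigl(-\lambda^2+O(|\lambda|^3)\bigr),\qquad|\lambda|\le\tfrac14,
\end{equation}
with an absolute implied constant.

\end{document}
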